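# THE VALUE OF FEEDBACK IN STEP-SIZE SELECTION FOR NOISY GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On smooth strongly convex problems, noisy gradient methods reach a mean-square error of $\mathcal O(1/k)$ with step-sizes fixed in advance. This paper asks how much is gained by choosing them through feedback. We allow every scalar rule that acts before the current gradient is drawn, even one that knows the objective, its minimizer and the horizon.

For isotropic Gaussian noise, feedback improves the order of convergence if and only if the dimension is at most four. On every problem, the optimal errors in dimensions one to four are $e^{-\Theta(k)}$, $e^{-\Theta((k/\log k)^{1/3})}$, $\Theta(k^{-2})$ and $\Theta(1/(k\log k))$. For general Gaussian noise and objectives with a Hessian at the minimizer, a fixed schedule nearly attains the best asymptotic constant of any rule, provided that an effective dimension is large compared to the logarithm of the condition number. For nondegenerate discrete noise, such as compression noise, a rule that knows the minimizer converges linearly in every dimension. However, if the noise has independent, bounded coordinates of comparable variance, the $1/k$ barrier lasts for a time exponential in the dimension.

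***Index Terms*—** Stochastic optimization, adaptive step-sizes, lower bounds, stochastic control, quantization.

## 1. INTRODUCTION

Sampling, finite differences and compression all replace the gradient by a noisy estimate. Khirirat, Wang, Magnússon and Johansson [1] treat such methods through the recursion
$$V_{k+1}\le(1-A\gamma_k)V_k+\gamma_k^2B. \tag{1}$$
Building on Polyak [2], they show that $\gamma_k=\min\{\gamma,2/(A(k+1))\}$ with $0<\gamma<1/A$ gives $V_k=\mathcal O(1/k)$. They also observe that this matches an idealized rule that monitors $V_k$ and minimizes the right-hand side of (1).

This suggests that watching the algorithm is of little use for tuning it. However, (1) tracks only an average, and greedy minimization is only one way to use a measurement. A rule that sees the *realized* error can also exploit favorable fluctuations. How good is the best such rule?

Existing theory does not answer this question. Particular feedback rules, and rules that control the moments of the iterates, are studied in [3, 4, 5, 6]. Information-theoretic lower bounds [7, 8] rely on the objective being unknown and on the algorithm seeing only noisy data. They do not cover a rule that is tuned to the problem or monitors its error. Lower bounds and exactly optimal choices are available for deterministic step-size sequences [9, 10, 11, 12], but these exclude feedback.

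**Contributions:** We bound the performance of all non-anticipating scalar step-size rules on each fixed smooth strongly convex problem.

- For isotropic Gaussian noise, we find the optimal rate in every dimension. The conclusion suggested by [1] holds exactly when $d\ge5$ (Theorem 1).
- For Gaussian noise of high effective dimension, we show that feedback barely improves even the asymptotic constant (Theorem 2).
- For compressed gradients with nondegenerate noise, we show that $1/k$ is not an asymptotic barrier (Theorem 3). For bounded noise with independent coordinates, it remains a barrier over exponentially long horizons (Theorem 4).

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+=\max\{t,0\}$, and $Z$ for a standard Gaussian vector. The positive constants $c,C$ may change from line to line. They may depend on the problem, but not on the horizon or on the rule being bounded.

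## 2. CENTRAL LEMMAS: FEEDBACK ON A NOISY LYAPUNOV FUNCTION

We consider the iteration
$$x_{k+1}=x_k-\gamma_kg_k,\qquad g_k=\nabla F(x_k)+\xi_k, \tag{2}$$
under the following standing assumption.

**Assumption 1.** *$F:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex with minimizer $x^\star$, and $x_0\ne x^\star$ is deterministic.*

Let $\mathcal F_k$ contain everything that happens before $g_k$ is drawn, and write $\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_k]$. Statements about the law of $\xi_k$ are conditional on $\mathcal F_k$.

A *rule* is any sequence of $\mathcal F_k$-measurable step-sizes $\gamma_k\ge0$, and a *schedule* is a deterministic rule. Both may depend on $F$, $x^\star$, the noise law and the horizon. Set
$$r_k=\|x_k-x^\star\|,\qquad V_k=\mathbf E\,r_k^2,$$
and let $V_k^{\rm fb}\le V_k^{\rm sch}$ be the infima of $V_k$ over rules and over schedules.

In proofs we take $x^\star=0$. For a single step we drop the index, mark the next iterate by a superscript $+$, and put $m=x-\gamma\nabla F(x)$. Then
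$$\|m\|\ge(1-\gamma L)_+\,r\quad(\gamma\ge0),\qquad \|m\|\le(1-\gamma\mu)\,r\quad(\gamma\le1/L). \tag{3}$$
The Cauchy–Schwarz inequality gives
$$\frac1{(1-t)_+^2a+t^2b}\le\frac1a+\frac1b\qquad(a,b>0,\ t\ge0). \tag{4}$$

If the noise has mean zero and covariance $\Sigma\neq0$, every schedule satisfies $V_{k+1}\ge(1-\gamma_kL)_+^2V_k+\gamma_k^2\operatorname{tr}\Sigma$. Hence
$$V_k^{\rm sch}\ge\Big(\frac1{V_0}+\frac{kL^2}{\operatorname{tr}\Sigma}\Big)^{-1}. \tag{5}$$
Together with (1), this gives $V_k^{\rm sch}=\Theta(1/k)$ in every dimension.

The argument fails under feedback, because $\gamma_k$ and $r_k$ are correlated. We therefore track negative moments of $r_k$. The underlying use of superharmonic functions is familiar from shrinkage estimation [13].

**Lemma 1.** *Let $\xi\sim\mathcal N(0,\Sigma)$, $p>0$ and $0\le B\le\operatorname{tr}\Sigma-2(p+1)\|\Sigma\|$. Then for all $m$ and $\gamma$,*
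$$\mathbf E\|m+\gamma\xi\|^{-2p}\le\big(\|m\|^2+\gamma^2B\big)^{-p}.$$

*Proof.* Let $\phi(y)=(\|y\|^2+\epsilon)^{-p}$ with $\epsilon>0$. Then
$$\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi)=-p\,\phi^{1+1/p}\Big(\operatorname{tr}\Sigma-2(p+1)\frac{y^T\Sigma y}{\|y\|^2+\epsilon}\Big)\le-pB\phi^{1+1/p}.$$
By the heat equation and Jensen's inequality, $u(t)=\mathbf E\phi(m+\sqrt t\,\xi)$ satisfies $u'\le-pBu^{1+1/p}$. Thus $(u^{-1/p})'\ge B$. Integrate over $[0,\gamma^2]$ and let $\epsilon\downarrow0$. □

The second lemma shows what feedback can achieve. Intuitively, a random walk whose steps are proportional to its distance from $x^\star$ reaches distance $\epsilon$ with probability about $\epsilon^{d-2}$ per attempt. Averaging out the noise takes $\epsilon^{-2}$ steps, so the two costs cross at $d=4$. Such steps appear in the walk-on-spheres method [14], and related control problems for driftless walks are studied in [15].

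Our rules need only a coarse *monitor*, meaning an $\mathcal F_k$-measurable number with
$$r_k/\chi\le\hat r_k\le r_k \tag{6}$$
for a constant $\chi\ge1$. One example is $\hat r_k=\sqrt{2(F(x_k)-F(x^\star))/L}$.

With $\ell=\log(1/r)$, define a potential $\phi$ and a step-size $\Gamma$ for small $r$ as follows. The last column is the Laplacian of $y\mapsto\phi(\|y\|)$.

| $d$ | $\phi(r)$ | $\Gamma(r)$ | $\Delta\phi$ |
|---|---|---|---|
| 2 | $\ell^2\log\ell$ | $r/(16\sqrt{\log\ell})$ | $(2\log\ell+3)/r^2$ |
| 3 | $r^{-1}-r^{-1/2}$ | $r^{5/4}$ | $r^{-5/2}/4$ |
| 4 | $1/(r^2\ell)$ | $\mu r^2\ell/2048$ | $-2(\ell-1)/(r^4\ell^3)$ |

Extend $\phi$ to a nonnegative, nonincreasing $C^2$ function on $(0,\infty)$ that vanishes for $r\ge1$.

**Lemma 2.** *Let $d\in\{2,3,4\}$, $L=1$ and $\xi_k\sim\mathcal N(0,I)$. There are $r_*,\gamma_*,c>0$, depending only on $\mu$ and $\chi$, with the following property. Fix $\epsilon\in(0,r_*]$. Until the monitor first reads at most $\epsilon$, use*
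$$\gamma_k=\Gamma(\hat r_k)\ \text{ if }\hat r_k\le r_*,\qquad\gamma_k=\gamma_*\ \text{ otherwise.}$$
*Let $T=\phi(\epsilon/4)$, and let $\mathcal A_n$ be the event that $\hat r_j>\epsilon$ for all $j<n$. Then*
$$\mathbf E\big[(T+r_n^2)\mathbf 1_{\mathcal A_n}\big]\le2e^{-cn/T}(T+r_0^2).$$

*Proof.* Put $\phi_\epsilon(r)=\phi(\max\{r,\epsilon/4\})$, and consider a step with $\hat r>\epsilon$ and $\gamma\le1/2$. Let $b$ be a lower bound for $\Delta\phi$ on the shell $r/4\le\|y\|\le2r$. On this shell, $\phi_\epsilon=\phi$.

By Anderson's inequality [16], the Gaussian average of a radially nonincreasing function is radially nonincreasing. To bound $\mathbf E_k\phi_\epsilon(r^+)$ from below, we may therefore assume by (3) that $\|m\|=(1-\mu\gamma)r$. The ball of radius $r/4$ around $m$ then lies in the shell, and $\phi(\|y\|)-b\|y-m\|^2/(2d)$ is subharmonic on it. Averaging over spheres inside the ball, and using $\phi_\epsilon\ge0$ outside it, gives
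$$\mathbf E_k\phi_\epsilon(r^+)\ge(1-\pi)\,\phi\big((1-\mu\gamma)r\big)+\beta b\gamma^2. \tag{7}$$
Here
$$\pi=\mathbf P(\gamma\|Z\|>r/4)\le4e^{-r^2/(64\gamma^2)},\qquad \beta=\frac1{2d}\mathbf E\big[\|Z\|^2;\ \gamma\|Z\|\le r/4\big]\le\frac12.$$

Suppose first that $\hat r\le r_*$. For small $r_*$ we have $c\Gamma(r)\le\gamma\le\Gamma(r)$. In each row of the table, $\beta\to1/2$ and $\pi\phi(r/2)\to0$ as $r\to0$.

- For $d=2,3$, the table allows a choice of $b$ with $b\gamma^2\ge c$.
- For $d=4$, put $w=\gamma/(r^2\ell)$, so that $c\le w\le\mu/2048$. We may take $b=-2048/(r^4\ell^2)$. Since $d\phi/d\ell\ge\phi$, we have $\phi((1-\mu\gamma)r)\ge\phi(r)+\mu w$. Moreover, $\mu w+\beta b\gamma^2\ge\mu w-1024w^2\ge\mu w/2$.

Thus $\mathbf E_k\phi_\epsilon(r^+)\ge\phi_\epsilon(r)+c$ for all sufficiently small $r_*$, with $c$ independent of $r_*$. Meanwhile $\mathbf E_k(r^+)^2\le r^2+d\gamma^2$. Fix $r_*$ so small that $d\gamma^2\le c/2$ and $T\ge2$.

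Suppose next that $\hat r>r_*$. Now $\phi$ and $\Delta\phi$ are bounded on the shell, so (7) gives $\mathbf E_k\phi_\epsilon(r^+)\ge\phi_\epsilon(r)-C\gamma_*^2$. Also, $\mathbf E_k(r^+)^2\le(1-\mu\gamma_*)r^2+d\gamma_*^2$. Fix $\gamma_*\le1/2$ with $(C+d)\gamma_*\le\mu r_*^2/2$.

The function $G=2T-\phi_\epsilon(r)+r^2$ lies between $T+r^2$ and $2(T+r^2)$. In both cases above,
$$\mathbf E_kG^+\le G-c(1+r^2)\le\Big(1-\frac c{2T}\Big)G.$$
Iterating on the events $\mathcal A_n$ proves the claim. □

## 3. APPLICATIONS: THE BEST STEP-SIZE RULE FOR STRONGLY CONVEX PROBLEMS

### 3.1. The Critical Dimension

**Theorem 1.** *Let $\xi_k\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. As $k\to\infty$,*
$$V_k^{\rm fb}=\begin{cases}e^{-\Theta(k)},&d=1,\\ e^{-\Theta((k/\log k)^{1/3})},&d=2,\\ \Theta(1/k^2),&d=3,\\ \Theta(1/(k\log k)),&d=4,\\ \Theta(1/k),&d\ge5.\end{cases}$$
*These rates are attained by rules that use only the problem constants, the horizon and a monitor (6). For $d\ge5$ and every $k$,*
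$$V_k^{\rm fb}\ge\Big(\frac1{V_0}+\frac{kL^2}{(d-4)\sigma^2}\Big)^{-1}. \tag{8}$$

*Proof.* After rescaling $x$ and $\gamma$, we may assume $L=\sigma=1$.

**Upper bound, $d=1$.** We use stabilization by multiplicative noise, cf. [17]. By Taylor expansion, there is $t_0>0$ with $\mathbf E|1+tZ|^{1/2}\le1-t^2/16$ for $0\le t\le t_0$.

Take $\gamma=\frac12\min\{t_0\hat r,1\}$. Then $|m|\ge r/2$, so $t=\gamma/|m|\le t_0$, and
$$\mathbf E_k\sqrt{r^+}\le\sqrt{1-\mu\gamma}\,(1-t^2/16)\sqrt r.$$
Either $\gamma=1/2$ or $t\ge t_0/(2\chi)$. Hence $\mathbf E\sqrt{r_k}$ decays geometrically.

If $\gamma=1/2$ then $r\ge1/t_0$, and otherwise $r\le\chi/t_0$. In both cases $\mathbf E_k(r^+)^2\le(1-\mu/2)r^2+C\sqrt r$. So $V_k$ also decays geometrically.

**Upper bound, $d=2$.** Apply Lemma 2 with $\epsilon=e^{-h}$ and $h=(k/\log k)^{1/3}$, and take zero steps once the target is reached. Since $T\le Ch^2\log h$, we get
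$$V_k\le\chi^2e^{-2h}+Cke^{-ch}.$$

**Upper bound, $d=3,4$.** We relax the target as the deadline approaches. With $c$ from Lemma 2, choose $\Lambda\ge1$ such that $2e^{-c\Lambda}\le1/16$.

Stage $j=1,\dots,N$ applies Lemma 2 for $n_j=\lfloor k2^{-j}\rfloor$ steps. Its target $\epsilon_j$ is defined by $T_j=\phi(\epsilon_j/4)=n_j/\Lambda$. Here $N$ is the last index with $n_j/\Lambda\ge\phi(r_*/4)$, so $2^N\ge ck$. All steps are zero after a target is reached or stage $N$ ends.

Let $\mathcal B_j$ be the event that the first $j$ stages miss their targets. Let $M_j=\mathbf E[(T_j+r^2)\mathbf 1_{\mathcal B_j}]$, with $r$ evaluated at the end of stage $j$, and let $M_0=T_1+r_0^2$. Since $T_j$ is nonincreasing, Lemma 2 gives $M_j\le M_{j-1}/16$. Therefore
$$M_j\le Ck16^{-j},\qquad \mathbf P(\mathcal B_j)\le C8^{-j}.$$
The table gives $\epsilon_j^2\le C4^jv_k$, where $v_k=k^{-2}$ for $d=3$ and $v_k=1/(k\log k)$ for $d=4$. Hence
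$$V_k\le\chi^2\sum_{j=1}^N\epsilon_j^2\,\mathbf P(\mathcal B_{j-1})+M_N\le Cv_k+Ck^{-3}.$$
For $d\ge5$, the upper bound is attained by a schedule.

**Lower bound, $d\ge4$.** Whenever $B=d-2-2p>0$, Lemma 1, (3) and (4) give
$$\mathbf E_k(r^+)^{-2p}\le(r^{-2}+1/B)^p\qquad\text{for every }\gamma\ge0. \tag{9}$$
Jensen's inequality gives $V_k\ge(\mathbf Er_k^{-2p})^{-1/p}$. For $d\ge5$, the choice $p=1$ proves (8).

For $d=4$ and a horizon $k\ge8$, take $p=1-1/\log k$, so that $B=2/\log k$. The right-hand side of (9) is at most $r^{-2p}+\log k$. Thus
$$V_k\ge(Ck\log k)^{-1/p}\ge\frac c{k\log k}.$$

**Lower bound, $d=1,3$.** Let $\rho=\max\{\|m\|,\gamma\}$. By (3), $1\le(1-\gamma)_++\gamma\le\rho/r+\rho$, so
$$1/\rho\le1/r+1. \tag{10}$$

For $d=3$, Lemma 1 with $p=1/2$ gives $\mathbf E_k[1/r^+]\le1/\|m\|$. Anderson's inequality gives $\mathbf E_k[1/r^+]\le\mathbf E\|\gamma Z\|^{-1}\le1/\gamma$. Hence $\mathbf E_k[1/r^+]\le1/r+1$, and $V_k\ge(1/r_0+k)^{-2}$.

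For $d\le2$, write $x^+/\rho=a+tZ$, where $t=\gamma/\rho$ and $\max\{\|a\|,t\}=1$. Uniformly in $(a,t)$, this vector has a bounded second moment and a bounded density on the ball of radius $1/2$ around the origin. For $d=1$, it follows that
$$\mathbf E_k(r^+)^{-1/2}\le C\rho^{-1/2}\le C(r^{-1/2}+1),$$
and so $V_k\ge e^{-Ck}$.

**Lower bound, $d=2$.** Let $\eta=-\log\|a+tZ\|$. We first show that
$$\mathbf E_k[\eta^2e^{|\eta|}]\le Ct^2,\qquad\mathbf E_k\eta\le-ce^{-2/t^2}. \tag{11}$$

The density and moment bounds give $\mathbf E_k(\eta^2e^{|\eta|})^{3/2}\le C$. This proves the first claim when $t=1$. When $\|a\|=1$, we have $|\eta|\le2t\|Z\|$ on the event $\{t\|Z\|\le1/2\}$. The complement has probability $e^{-1/(8t^2)}$ and contributes at most $Ct^2$ by Hölder's inequality.

For the second claim, averaging over circles gives $-\mathbf E_k\eta=\mathbf E_k\log\max\{\|a\|,t\|Z\|\}$. If $\|a\|=1$, this is at least $e^{-2/t^2}\log2$. If $t=1$, it is at least $\mathbf E\log\|Z\|=(\log2-0.577\ldots)/2>0$.

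Now let $\ell=\log(1/r)$ and $\bar\ell=\log(1+e^\ell)$. By (10), $\ell^+\le\bar\ell+\eta$. For large $h$, let $\psi$ be the $C^1$ function that vanishes on $(-\infty,0]$, equals $z^3$ on $[0,h]$, and is affine on $[h,\infty)$. We bound the growth of $\psi(\ell)$ in two cases.

*Case $\ell\le2h$.* Here $\psi'(\bar\ell)\ge\bar\ell^2/3$ and $\psi(\bar\ell)\le\psi(\ell)+C$. Between $\bar\ell$ and $\bar\ell+\eta$ we have $\psi''\le6(1+\bar\ell)e^{|\eta|}$. Taylor's formula and (11) give
$$\mathbf E_k\psi(\ell^+)-\psi(\ell)\le C+C(1+\bar\ell)t^2-c\bar\ell^2e^{-2/t^2}\le\frac{Ch}{\log h}.$$
The last inequality is immediate if $\bar\ell\le\sqrt h$ or $t^2\le8/\log h$. Otherwise $\bar\ell e^{-2/t^2}\ge h^{1/4}$, and the negative term dominates.

*Case $\ell>2h$.* Here $\psi(\bar\ell)\le\psi(\ell)+3h^2e^{-2h}$, and $\psi''\le6he^{|\eta|-h}$ between $\bar\ell$ and $\bar\ell+\eta$. Hence $\mathbf E_k\psi(\ell^+)-\psi(\ell)\le Ch^2e^{-h}$.

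Put $U=(1-\psi(\ell)/(7h^3))_+\in[0,1]$. Then $U\ge3/7$ for $\ell\le2h$, and $U=0$ for $\ell\ge3h$. The two cases and Jensen's inequality yield
$$\mathbf E_kU^+\ge\Big(1-\frac C{h^2\log h}\Big)U-Ce^{-h}.$$
Take $h$ to be a large constant multiple of $(k/\log k)^{1/3}$. For large $k$,
$$\mathbf EU_k\ge\tfrac37e^{-h/2}-Cke^{-h}\ge e^{-h}.$$
Since $r^2\ge e^{-6h}U$, we conclude that $V_k\ge e^{-7h}$. □

The bound (8) is the bound (5) for schedules with four dimensions removed. For $F(x)=\frac L2\|x-x^\star\|^2$, the greedy schedule attains (5). On this problem, therefore, $V_k^{\rm fb}\ge(1-4/d)V_k^{\rm sch}$ at every horizon.

The lower bounds in Theorem 1 use only $\|\nabla F(x)\|\le L\|x-x^\star\|$. After the change of variables $x\mapsto\Sigma^{-1/2}x$, their orders hold for every nonsingular covariance $\Sigma$.

Knowledge of the horizon is necessary in dimensions three and four.

**Corollary 1.** *In the setting of Theorem 1 with $d\ge3$, every rule chosen independently of the horizon satisfies $\limsup_k kV_k\ge(d-2)\sigma^2/L^2$.*

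*Proof.* Normalize as before and take $0<p<1/2$. By (9) and concavity,
$$\mathbf Er_{k+1}^{-2p}\le\mathbf Er_k^{-2p}+(p/B)V_k^{1-p}.$$
If $V_k\le a/k$ for all large $k$, then $(k/a)^p\le\mathbf Er_k^{-2p}\le(1+o(1))a^{1-p}k^p/B$. Hence $a\ge B=d-2-2p$. Let $p\downarrow0$. □

### 3.2. High-dimensional Problems

For ill-conditioned problems, (8) leaves a large gap in the constant. We now close this gap when the effective dimension is high.

Suppose that $\nabla F$ is differentiable at $x^\star$, with Hessian $H$. Let $\lambda_1\le\dots\le\lambda_d$ be its eigenvalues, and let $\kappa=\lambda_d/\lambda_1$. For a noise covariance $\Sigma\ne0$, define
$$K(s)=\operatorname{tr}(e^{-sH}\Sigma e^{-sH}),\qquad J=\int_0^\infty\sqrt{K(s)}\,ds,\qquad D=\frac{\lambda_1^2J^2}{\|\Sigma\|}.$$
We have
$$e^{-2\lambda_dt}K(s)\le K(s+t)\le e^{-2\lambda_1t}K(s),\qquad \lambda_1J\le\sqrt{K(0)}\le\lambda_dJ. \tag{12}$$

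The number $D$ is our effective dimension. Minkowski's inequality gives $J^2\ge\operatorname{tr}(H^{-1}\Sigma H^{-1})$. In particular, $D\ge\sum_i(\lambda_1/\lambda_i)^2$ for isotropic noise.

**Theorem 2.** *Let $\xi_k\sim\mathcal N(0,\Sigma)$, let $\nabla F$ be differentiable at $x^\star$, and let $D\ge2$. With $\theta=(\log(\kappa D)/D)^{1/3}$,*
$$(1-13\theta)J^2\le\liminf_{k\to\infty}kV_k^{\rm fb}\le\limsup_{k\to\infty}kV_k^{\rm sch}\le J^2.$$

*Proof.* **Lower bound.** We may assume $\theta<1/13$. Put
$$p=\theta^2D=\log(\kappa D)/\theta>1,\qquad Q=2(p+1)\|\Sigma\|.$$
By (12), $K(0)\ge D\|\Sigma\|>Q$, so there is a unique $S>0$ with $K(S)=Q$. Define
$$B(s)=(K(s)-Q)_+,\qquad I(s)=\int_s^\infty\sqrt{B(t)}\,dt,\qquad u_s(x)=\frac{I(s)^2}{\|e^{-sH}x\|^2}.$$
Note that $u_s=0$ for $s\ge S$. We show that, in the $p$-th moment, a step does little more than shift the index $s$ and add one to $u_s$.

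For $s<S$, Lemma 1 with covariance $e^{-sH}\Sigma e^{-sH}$ gives
$$\mathbf E_ku_s(x^+)^p\le\Big(\frac{I(s)^2}{\|e^{-sH}m\|^2+\gamma^2B(s)}\Big)^p. \tag{13}$$

Fix $\delta>0$ and let $t=(1+\delta)\gamma$. As $(\gamma,r)\to0$, we have $m=e^{-\gamma H}x+o(\gamma r)$. So, uniformly in $s\le S$,
$$\|e^{-sH}m\|\ge(1-o(\gamma))\|e^{-(s+\gamma)H}x\|.$$
On the other hand, $\|e^{-(s+t)H}x\|\le e^{-\lambda_1\delta\gamma}\|e^{-(s+\gamma)H}x\|$. Hence there is $\eta\in(0,1/(2L)]$ such that
$$\|e^{-sH}m\|\ge\|e^{-(s+t)H}x\|\qquad\text{whenever }\gamma,r\le\eta.$$
Since $B$ is nonincreasing, $I(s)\le I(s+t)+t\sqrt{B(s)}$. By Cauchy–Schwarz, the fraction in (13) is then at most $u_{s+t}(x)+(1+\delta)^2$.

In the remaining cases the fraction is bounded by a constant. If $\gamma>\eta$, it is at most $S^2/\eta^2$, because $I(s)\le S\sqrt{B(s)}$. If $\gamma\le\eta<r$, then $\|e^{-sH}m\|\ge e^{-\lambda_dS}\eta/2$. Thus every step satisfies
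$$\mathbf E_ku_s(x^+)^p\le\big(u_{s+t}(x)+(1+\delta)^2\big)^p+C_\delta.$$

The shift $t$ is random, but $\int_0^Su_{s+t}(x)^p\,ds\le\int_0^Su_s(x)^p\,ds$ for every outcome. Set
$$N_k=\Big(\frac1S\int_0^S\mathbf Eu_s(x_k)^p\,ds\Big)^{1/p}.$$
Minkowski's inequality gives $N_{k+1}^p\le(N_k+(1+\delta)^2)^p+C_\delta$. Since $p>1$, it follows that $N_k\le((1+\delta)^2+o(1))k$, uniformly over rules.

Conversely, $u_s(x)\ge I(s)^2/\|x\|^2$. The function $I$ decreases from $I(0)$ to $0$ on $[0,S]$, with slope at most $\sqrt{K(0)}$ in absolute value. Jensen's inequality therefore gives
$$N_k\ge\frac{I(0)^2}{V_k}\Big(\frac{I(0)}{(2p+1)S\sqrt{K(0)}}\Big)^{1/p}. \tag{14}$$

It remains to estimate these quantities. We have
$$\sqrt{K(s)}-\sqrt{B(s)}\le\min\{\sqrt{K(s)},\,Q/\sqrt{K(s)}\}\le\sqrt Q\,e^{-\lambda_1|s-S|},$$
by (12). Hence $J-I(0)\le2\sqrt Q/\lambda_1\le4\theta J$.

Also by (12), $S\le\log(\kappa D)/\lambda_1$ and $\sqrt{K(0)}\le\lambda_dJ$. The bracket in (14) is thus at least $(6\kappa D\log(\kappa D))^{-1}\ge(\kappa D)^{-5}$. Letting $k\to\infty$ and then $\delta\downarrow0$, we obtain
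$$\liminf_k kV_k^{\rm fb}\ge(1-4\theta)^2e^{-5\theta}J^2\ge(1-13\theta)J^2.$$

**Upper bound.** The schedule below is a continuous version of the square-root allocation of Pan, Ye and Zhang [18]. We now take $\delta\in(0,1)$ and $S>0$ arbitrary.

Since $\mathbf E\|m+\gamma\xi\|^4\le(\|m\|^2+3\gamma^2\operatorname{tr}\Sigma)^2$, the sequence $W_j=(\mathbf Er_j^4)^{1/2}$ obeys (1) for deterministic $\gamma_j\le1/L$, with $A=\mu$ and $B=3\operatorname{tr}\Sigma$. Use the schedule of [1] for the first $\lceil\delta k\rceil$ steps. This gives $W_{\lceil\delta k\rceil}\le C/(\delta k)$.

For the remaining $n$ steps, choose $0=s_0<\dots<s_n=S$ so that the integrals $\int_{s_{i-1}}^{s_i}\sqrt K$ are equal. Each is at most $J/n$. Use the step-sizes $s_i-s_{i-1}$ in the order $i=n,\dots,1$.

These steps are $\mathcal O(1/k)$, so $W_j=\mathcal O(1/k)$ throughout this phase. The fourth-moment bound and differentiability at $x^\star$ give $\mathbf E\|\nabla F(x_j)-Hx_j\|^2=o(1/k)$, uniformly in $j$. Hence
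$$x_{j+1}=e^{-\gamma_jH}x_j-\gamma_j\xi_j+e_j,\qquad(\mathbf E\|e_j\|^2)^{1/2}=\gamma_j\,o(k^{-1/2}).$$
The steps sum to $S$, so unrolling yields
$$V_k\le\frac{Ce^{-2\lambda_1S}}{\delta k}+\sum_{i=1}^n(s_i-s_{i-1})^2K(s_{i-1})+o(1/k).$$
The sum is at most $(1+o(1))J^2/n$. Let $k\to\infty$, then $S\to\infty$, and finally $\delta\downarrow0$. □

Thus, when $D\gg\log(\kappa D)$, no monitor or learned controller can asymptotically improve on a tuned schedule by more than a factor close to one.

### 3.3. Compressed Gradient Methods

The distributed method in [1] minimizes $F=\frac1n\sum_if_i$, with smooth $f_i$, using
$$g_k=\frac1n\sum_{i=1}^n\mathcal Q(\nabla f_i(x_k)). \tag{15}$$
Here $\mathcal Q$ is an unbiased compressor applied independently by each worker. Its output is typically discrete, and this changes the answer.

**Assumption 2.** *The vector $g_k$ has a law $\nu_{x_k}$ with mean $\nabla F(x_k)$, and $\|g_k\|\le G(1+r_k)$. As $x\to x^\star$, $\nu_x$ converges weakly to a law whose support is finite and spans $\mathbb R^d$.*

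The assumption holds for (15) with fixed-probability sparsification, QSGD [19] or TernGrad [20], whenever the noise covariance at $x^\star$ is nonsingular. Indeed, these compressors have finitely supported laws that depend weakly continuously on their input. It also holds for plain stochastic gradient descent on a finite sum whose gradients $\nabla f_i(x^\star)$ span $\mathbb R^d$.

**Theorem 3.** *Under Assumption 2, in every dimension, there is a rule that depends on $x^\star$ but not on the horizon and satisfies $V_k\le Ce^{-ck}$ for all $k$.*

The rule bets on the atoms of the noise. Ranade and Sahai [21] used a similar bet for scalar systems with a random actuator gain.

*Proof.* Let $a_1,\dots,a_N$ be the atoms of the limit law, with masses $\pi_j>0$. They span $\mathbb R^d$ and satisfy $\sum_j\pi_ja_j=0$. Adding a multiple of this relation to a linear representation of $x$, we can write
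$$x=\sum_jt_ja_j,\qquad t_j\ge0,\qquad\sum_jt_j\le C_1\|x\|.$$

Put $\Lambda=1+2GC_1$ and $\pi=\prod_j(\pi_j/2)$. Choose first $p\in(0,1)$ and then $\delta>0$ so that
$$\delta^p+(1-\pi)\Lambda^p<1.$$
By weak convergence, there is $\rho\in(0,1/\Lambda]$ such that $\nu_y(\|g-a_j\|\le\delta/C_1)\ge\pi_j/2$ for all $j$ and all $\|y\|\le\Lambda\rho$.

The rule works in blocks of $N$ steps. Let a block start at $x$ and end at $x'$.

*If $\|x\|\le\rho$,* use the steps $t_1,\dots,t_N$. By induction, all iterates in the block have norm at most $\Lambda\|x\|$. With probability at least $\pi$, the $j$-th gradient is within $\delta/C_1$ of $a_j$ for every $j$, and then $\|x'\|\le\delta\|x\|$.

*If $\|x\|>\rho$,* take one step of a small fixed size $\gamma_*$, followed by zero steps. Then
$$\mathbf E[\|x'\|^2\mid x]\le(1-2\mu\gamma_*)\|x\|^2+\gamma_*^2G^2(1+\|x\|)^2\le(1-\mu\gamma_*)\|x\|^2.$$

In both cases, using Jensen's inequality in the second,
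$$\mathbf E[\|x'\|^p\mid x]\le(1-c)\|x\|^p,\qquad\mathbf E[\|x'\|^2\mid x]\le(1-\mu\gamma_*)\|x\|^2+\Lambda^2\|x\|^p.$$
So $V_k$ decays geometrically along block ends. Within a block it grows by a factor of at most $\Lambda^2$. □

Theorem 3 rules out an $\Omega(1/k)$ lower bound for (15) that covers all rules. It is not a practical algorithm, since it uses $x^\star$ and the constant $c$ can be tiny. The next result shows that a long delay is unavoidable when the noise is spread over many coordinates.

**Theorem 4.** *Suppose that every $\xi_k$ has independent mean-zero coordinates bounded by $R$ in absolute value, and that $\mathbf E_k\|\xi_k\|^2\ge DR^2$ for some $D>16$. Then for every $k$,*
$$V_k^{\rm fb}\ge\big(1-3\sqrt k\,e^{-D/64}\big)\Big(\frac1{V_0}+\frac{kL^2}{(D-16)R^2}\Big)^{-1}.$$

*Proof.* Let $B=\mathbf E_k\|\xi\|^2$, $y=\|m-\gamma\xi\|^2$ and $\bar y=\mathbf E_ky=\|m\|^2+\gamma^2B$. By independence, the conditional variance of $y$ is at most
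$$8\gamma^2R^2\|m\|^2+2\gamma^4R^2B\le8\gamma^2R^2\bar y.$$
If $y<\bar y/2$, then either $\langle m,\xi\rangle>\|m\|\sqrt B/4$ or $\|\xi\|^2<3B/4$. By the Hoeffding and Chernoff bounds, each of these events has probability at most $e^{-D/32}$.

For $\epsilon>0$, put $Y=y+\epsilon$ and $\bar Y=\bar y+\epsilon$. We use the identity
$$\frac1Y=\frac1{\bar Y}-\frac{Y-\bar Y}{\bar Y^2}+\frac{(Y-\bar Y)^2}{\bar Y^2Y}.$$
The last term is at most $2(Y-\bar Y)^2/\bar Y^3$ when $y\ge\bar y/2$, and at most $1/\epsilon$ otherwise. Hence
$$\mathbf E_k\frac1Y\le\frac1{\bar Y}+\frac{16\gamma^2R^2}{\bar Y^2}+\frac{2e^{-D/32}}\epsilon\le\frac1{\bar Y-16\gamma^2R^2}+\frac{2e^{-D/32}}\epsilon.$$
By (3) and (4), the first term on the right is at most $1/(r^2+\epsilon)+L^2/((D-16)R^2)$.

Let $v$ be the second factor in the theorem, and let $\eta^2=2ke^{-D/32}$. Summing over the steps and applying Jensen's inequality gives
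$$\frac1{V_k+\epsilon}\le\frac1v+\frac{\eta^2}\epsilon.$$
For $k\ge1$, the choice $\epsilon=\eta v$ yields $V_k\ge(1-2\eta)v$. The case $k=0$ is trivial. □

Both theorems apply, for example, when $\nabla F(x_k)$ passes through a uniform quantizer of spacing $\Delta$ with independent triangular dither. In each coordinate, the error has mean zero, variance $\Delta^2/4$ and magnitude at most $3\Delta/2$ [22]. Thus Theorem 4 holds with $D=d/9$ when $d>144$. For this quantizer and large $d$, feedback eventually gives linear convergence, yet no rule beats the order $1/k$ during the first $e^{\Omega(d)}$ iterations.

## 4. CONCLUSIONS

We compared step-size schedules with the best feedback rule on each fixed smooth strongly convex problem. Under isotropic Gaussian noise, monitoring the error improves the order of convergence exactly in dimensions one to four. Under Gaussian noise of high effective dimension, a fixed schedule is nearly optimal among all rules, including its asymptotic constant. Nondegenerate discrete noise permits linear convergence in principle, but bounded noise spread over many independent coordinates delays it exponentially.

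These results concern scalar step-sizes chosen before the current gradient is seen. They do not cover line searches or matrix-valued gains. The rates for $d=2,3,4$ are proved to be attainable only for isotropic Gaussian noise, and the optimal rate for a general noise law remains open.

## 5. REFERENCES

[1] S. Khirirat, X. Wang, S. Magnússon, and M. Johansson, "Improved step-size schedules for noisy gradient methods," in *ICASSP*, 2021.

[2] B. T. Polyak, *Introduction to Optimization*, Optimization Software, 1987.

[3] M. Prazeres and A. M. Oberman, "Stochastic gradient descent with Polyak's learning rate," *Journal of Scientific Computing*, vol. 89, 2021.

[4] T. Schaul, S. Zhang, and Y. LeCun, "No more pesky learning rates," in *ICML*, 2013.

[5] Q. Li, C. Tai, and W. E, "Stochastic modified equations and adaptive stochastic gradient algorithms," in *ICML*, 2017.

[6] E. Collins-Woodfin et al., "The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms," in *NeurIPS*, 2024.

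[7] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, "Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization," *IEEE Transactions on Information Theory*, vol. 58, 2012.

[8] J. C. Duchi and F. Ruan, "Asymptotic optimality in stochastic optimization," *Annals of Statistics*, vol. 49, 2021.

[9] P. H. Nguyen, L. M. Nguyen, and M. van Dijk, "Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD," arXiv:1810.04723, 2018.

[10] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli, "The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares," arXiv:1904.12838, 2019.

[11] B. Grimmer and Q. Shen, "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization," arXiv:2610.42048, 2026.

[12] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

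[13] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, vol. 9, 1981.

[14] M. E. Muller, "Some continuous Monte Carlo methods for the Dirichlet problem," *Annals of Mathematical Statistics*, vol. 27, 1956.

[15] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," *Electronic Communications in Probability*, vol. 19, 2014.

[16] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, vol. 6, 1955.

[17] X. Mao, "Stochastic stabilization and destabilization," *Systems & Control Letters*, vol. 23, 1994.

[18] R. Pan, H. Ye, and T. Zhang, "Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums," in *ICLR*, 2022.

[19] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *NeurIPS*, 2017.

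[20] W. Wen et al., "TernGrad: Ternary gradients to reduce communication in distributed deep learning," in *NeurIPS*, 2017.

[21] G. Ranade and A. Sahai, "Control capacity," *IEEE Transactions on Information Theory*, vol. 65, 2019.

[22] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Transactions on Information Theory*, vol. 39, 1993.
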